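# Threshold harvesting of competing stochastic populations: a sharp one-quarter guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** An isolated population in a random environment is typically best harvested by removing whatever exceeds a fixed threshold. Computations of Hening and Tran show that this rule stops being optimal when species interact, and leave open how well it works. We answer this question for any number of competing species.

We assume that competition is additive and convex, as in Lotka–Volterra systems, that each species is viable on its own, and that prices are constant. Harvesting rates are unbounded and there is no seeding. Suppose that some strategy sustains positive long-run catches $y_1,\dots,y_d$ and keeps all species persistent. Set the threshold of species $i$ at $y_i$ divided by twice its stochastic growth rate. We prove that these thresholds keep all species persistent and catch at least $y_i/4$ of every species, whatever the strength of competition and the correlations of the noise.

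The constant $1/4$ is sharp, even if one only compares the total revenue of persistent strategies. It also marks a computational limit. For competitive Lotka–Volterra systems a linear program gives the best persistent revenue within a factor $4$, and every smaller factor is NP-hard. For three-species food chains no positive constant works. For the discounted harvesting-seeding problem with competitors we obtain a guarantee that depends on the noise, provided the initial abundances are above the thresholds.

**Contents.** 1. Introduction. 2. Model and Results. 3. Examples. References. A. Sustainable catches and threshold strategies. B. Analysis of the examples. C. Hardness of approximation. D. The discounted problem.

## 1. Introduction

Harvested species share their habitat with competitors, prey and predators, and all of them experience a fluctuating environment. The theory of stochastic persistence (Schreiber et al. 2011, Benaïm 2018, Hening & Nguyen 2018) gives conditions under which such a community survives when it is left alone. A manager has the harder task of earning as much as possible without losing any species. The two aims can conflict, since maximizing the yield of a multispecies fishery often eliminates part of it (May et al. 1979, Matsuda & Abrams 2006).

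For one species there is a simple answer. Harvesting only above a threshold reduces the risk of extinction (Lande et al. 1997). Under standard assumptions it also maximizes the discounted and the long-run yield (Alvarez & Shepp 1998, Hening, Nguyen, Ungureanu & Wong 2019, Alvarez & Hening 2022).

For several species there are verification theorems and special solutions (Lungu & Øksendal 2001, Alvarez et al. 2016), as well as convergent numerical schemes (Hening, Tran, Phan & Yin 2019, Hening & Tran 2020). The grids of these schemes grow exponentially with the number of species. In two-species experiments, Hening & Tran (2020) found that the optimal threshold for one species varies with the abundance of the other. They pointed out that the performance of threshold harvesting in multispecies systems is unknown. We are not aware of an earlier bound on the loss it causes.

Our main contributions are as follows.

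1. Consider individually viable species with additive convex competition, constant prices and no seeding. Explicit constant thresholds secure a quarter of every sustainable catch vector, species by species. If the vector is positive, they also keep the whole community persistent (Theorem 2.2).
2. When all species must persist, the constant $1/4$ cannot be improved (Theorem 2.4).
3. For competitive Lotka–Volterra systems the best persistent revenue can be approximated in polynomial time within a factor $4$, and within no smaller factor unless $\mathrm P=\mathrm{NP}$ (Theorem 2.5).
4. In a three-species food chain, constant thresholds may earn an arbitrarily small share of the optimum (Theorem 2.6).
5. In the discounted harvesting-seeding problem for competitors, suitable thresholds lose at most a fraction $\max_i\sigma_i^2/(2r_i)$ of the value, if the initial state is above them (Theorem 2.7). Here $r_i>0$ is the growth rate of species $i$ and $\sigma_i^2$ is its environmental variance.

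The first result rests on a structural fact. Under any persistent strategy, the long-run distribution of each species is a mixture of the distributions it would have under threshold harvesting with no competition at all. Hence, for a given catch, an undisturbed threshold population exerts the least possible competitive pressure. Halving the corresponding thresholds then leaves every species at least half of its stochastic growth rate.

Several ingredients come from elsewhere. Occupation measures are standard in persistence theory and in singular control (Kurtz & Stockbridge 2001). The mixture representation is the generalized unimodality of Olshen & Savage (1970), and the stationary comparison processes come from Loynes (1962). Bounding adaptive policies by a relaxation in the mean, and then scaling down, is a familiar idea in stochastic combinatorial optimization (Dean et al. 2008). The hardness proof adapts the graph construction of Dinur et al. (2009) and Guruswami & Sinop (2013).

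Section 2 contains the model and the results, and Section 3 describes three examples. The proofs are in the appendices.

## 2. Model and Results

We work on a filtered probability space satisfying the usual conditions. Let $w=(w_1,\dots,w_d)$ be a Brownian motion with standard coordinates and an arbitrary, possibly singular, constant correlation matrix. Put $S=(0,\infty)^d$ and $\overline S=[0,\infty)^d$. If $Y_i(t)$ is the amount of species $i$ harvested by time $t$, the abundances satisfy
$$dX_i=X_iF_i(X)\,dt+\sigma_iX_i\,dw_i-dY_i,\qquad X(0-)=x\in S. \tag{2.1}$$
Here $\sigma_i>0$ and
$$F_i(x)=r_i-c_i(x),\qquad c_i(x)=\sum_{j=1}^d c_{ij}(x_j).$$
The *Lotka–Volterra* case is $c_{ij}(u)=a_{ij}u$, with interaction matrix $A=(a_{ij})$.

**Notation.** The stochastic growth rate of species $i$ is $\rho_i=r_i-\sigma_i^2/2$. Prices are constants $f_i\ge0$, and
$$Q(x)=\sum_i f_ix_iF_i(x).$$
We write $\mathcal L$ for the generator of the unharvested process and $\pi_t=t^{-1}\int_0^t\delta_{X(s)}\,ds$ for the occupation measure. Inequalities between vectors are coordinatewise.

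**Assumption 2.1.**

(a) Each $c_{ij}:[0,\infty)\to[0,\infty)$ is convex with $c_{ij}(0)=0$, and no $c_{ii}$ vanishes identically.

(b) $\rho_i>0$ for every $i$.

By (a), each $c_{ij}$ is nondecreasing and locally Lipschitz. We do not assume weak competition, symmetry, or coexistence without harvesting.

**Control strategy.** A strategy is an adapted, right-continuous, nondecreasing process $Y$, with $Y(0-)=0$, for which (2.1) has a global nonnegative solution. It is *persistent* if
$$\lim_{\varepsilon\to0}\limsup_{t\to\infty}\pi_t\{x:\min_ix_i\le\varepsilon\}=0\quad\text{a.s.}$$

For $L\in[0,\infty]^d$, the *threshold strategy* $Y^L$ removes $(x_i-L_i)^+$ at time $0$ and then reflects $X_i$ downwards at $L_i$. Thus $L_i=0$ eliminates species $i$, and $L_i=\infty$ leaves it unharvested. In logarithmic coordinates this is a normally reflected equation with locally Lipschitz drift, so it has a unique strong solution up to explosion. Under Assumption 2.1(a), comparison with geometric Brownian motions excludes explosion.

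**The sustainable harvesting problem.** The long-run revenue of $Y$ is
$$R(Y)=\mathbb E\Big[\liminf_{t\to\infty}\frac{f\cdot Y(t)}t\Big].$$
Let $R^*$ be its supremum over persistent strategies, and $R^{\rm th}$ its supremum over persistent threshold strategies. Let $R_0^*$ and $R_0^{\rm th}$ be the same suprema without the persistence requirement. All our upper bounds hold almost surely for the $\limsup$, and all our lower bounds hold almost surely for the $\liminf$.

### 2.1. The one-quarter guarantee

Let $\alpha_j=2\rho_j/\sigma_j^2$, and let $\xi_j$ have density $\alpha_ju^{\alpha_j-1}$ on $(0,1)$. This is the stationary law of species $j$ with threshold $1$ and no competition. Its mean is $\rho_j/r_j$. Define
$$C_{ij}(l)=\mathbb E\,c_{ij}(l\xi_j),$$
which is convex, nondecreasing and zero at $l=0$. For $I\subset\{1,\dots,d\}$ let
$$K_I=\Big\{y\in\overline S:\ y_j=0\text{ for }j\notin I,\quad \sum_jC_{ij}(y_j/\rho_j)\le\rho_i\text{ for }i\in I\Big\}.$$
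These sets are compact and convex. Put
$$K=K_{\{1,\dots,d\}},\qquad \Lambda=\max_{y\in K}f\cdot y,\qquad \Lambda_0=\max_I\max_{y\in K_I}f\cdot y.$$
In the Lotka–Volterra case $K$ is the polytope
$$K=\Big\{y\ge0:\ \sum_j\frac{a_{ij}}{r_j}\,y_j\le\rho_i\text{ for all }i\Big\}. \tag{2.2}$$

**Theorem 2.2.** *Suppose Assumption 2.1 holds, and let $x\in S$ be arbitrary.*

*(a) Under any persistent strategy, almost surely, $Y(t)/t$ stays bounded as $t\to\infty$ and all its limit points lie in $K$.*

*(b) Let $y\in K$ and set*
$$L_i=\frac{y_i}{2\rho_i}. \tag{2.3}$$
*Then almost surely*
$$\liminf_{t\to\infty}\frac{Y_i^L(t)}t\ge\frac{y_i}4\qquad\text{for every }i.$$
*If all $y_i>0$, then $Y^L$ is persistent. Moreover, there is then a stationary ergodic $S$-valued process $\underline X$, on an extension of the probability space, such that almost surely $X(t)\ge\underline X(t)$ for all large $t$.*

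*(c) For all prices,*
$$\tfrac14\Lambda\le R^{\rm th}\le R^*\le\Lambda,\qquad \tfrac14\Lambda_0\le R_0^{\rm th}\le R_0^*\le\Lambda_0.$$

**Remark 2.3.** The interactions do not appear in (2.3). If some persistent strategy has long-run catches at least $y$ with positive probability, then $y\in K$ by (a). A manager who knows only such a vector $y$ and the rates $\rho_i$ can therefore apply (b). The strategy that produced $y$ may have used full knowledge of the model and of all abundances.

### 2.2. Sharpness of the constant

A matrix $A$ is *Volterra–Lyapunov stable* if there is a positive diagonal matrix $\Delta$ with $z\cdot\Delta Az\ge|z|^2$ for all $z$. This is the classical condition for global stability (Goh 1977).

**Theorem 2.4.** *For every $\varepsilon>0$ there are prices and a Lotka–Volterra community satisfying Assumption 2.1, with independent noises and a Volterra–Lyapunov stable matrix, such that for every $x\in S$*
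$$0<R^{\rm th}\le(\tfrac14+\varepsilon)R^*.$$

The example uses the persistence requirement. We do not know the best constant in the comparison of $R_0^{\rm th}$ with $R_0^*$.

**Theorem 2.5.** *Consider Lotka–Volterra communities satisfying Assumption 2.1, with rational data, independent noises and $x=(1,\dots,1)$. The number of species is part of the input. A number in $[R^*/4,R^*]$ can be computed in polynomial time. For every fixed $c\in[1,4)$, computing a number in $[R^*/c,R^*]$ is NP-hard.*

### 2.3. Food chains

**Theorem 2.6.** *For every $\varepsilon>0$ there are prices and a three-species Lotka–Volterra food chain, with independent noises and a Volterra–Lyapunov stable matrix, such that $R^*>0$ and $R_0^{\rm th}\le\varepsilon R^*$ for every $x\in S$.*

### 2.4. Discounting and seeding

We now take the criterion of Hening & Tran (2020). Add a seeding term $dZ_i$ to (2.1), where $Z$ is adapted, right-continuous and nondecreasing. Let the unit costs be constants $g_i\ge f_i>0$. For $\delta>0$ set
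$$J(x,Y,Z)=\mathbb E\int_{[0,\infty)}e^{-\delta t}\,(f\cdot dY-g\cdot dZ).$$
Let $V(x)$ be the supremum over strategies with finite expected discounted seeding cost. Bounds on the harvesting or seeding rates can only lower $V$.

Let $x^*$ maximize $Q(x)-\delta f\cdot x$ over $\overline S$. Let $\gamma_i$ be the positive root of $\frac12\sigma_i^2z^2-\rho_iz-\delta$, and put
$$p_i=\frac{\gamma_i}{1+\gamma_i},\qquad p=\min_ip_i.$$

**Theorem 2.7.** *Suppose Assumption 2.1(a) holds, and let $L_i=p\,x_i^*/p_i$. For every $x\ge L$,*
$$J(x,Y^L,0)-f\cdot x\ \ge\ p\,\big(V(x)-f\cdot x\big).$$
*If all $r_i>0$, then $p>1-\max_i\sigma_i^2/(2r_i)$.*

## 3. Examples

The noises are independent throughout this section.

### 3.1. Competitive ecosystems

**Example 3.1.** Take the growth rates, interactions and prices of the competition example in Hening & Tran (2020),
$$r=(3,2),\qquad a_{11}=a_{21}=a_{22}=2,\qquad a_{12}=\tfrac32,\qquad f=(1,\tfrac32),$$
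with the smaller noise $\sigma_1=\sigma_2=1$. Then $K=\{y\ge0:\frac23y_1+y_2\le\frac32\}$. The value $\Lambda=\frac94$ is attained at $y=(\frac32,\frac12)$, and (2.3) gives $L=(\frac3{10},\frac16)$. By Proposition A.3 both species persist, and their catches are at least $0.54$ and $0.125$.

***Biological interpretation:*** *Without harvesting, species 2 has invasion rate $\rho_2-a_{21}\rho_1/a_{11}=-1$ and is excluded. The threshold on species 1 earns revenue and also protects the weaker competitor.*

**Example 3.2.** Let $q\ge8$ be an integer, $N=q^2$ and $n=q^3$. For integers $s\ge1$ put
$$\beta_s=\frac{2(N-s)^+}{N^2},\qquad b_s=\beta_s\mathbf 1_{\{q\nmid s\}}.$$
There are $2n$ species, all with noise intensity $\sigma$. For $1\le i\le n$,
$$F_i(x)=1-\frac{x_i}{q^2}-\sum_{j<i}b_{i-j}x_j,\qquad F_{n+i}(x)=1-x_i-x_{n+i}.$$
The prices are $f_i=1/n$ and $f_{n+i}=0$. We show in Appendix B that, for fixed $q$ and $\sigma\to0$,
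$$R^{\rm th}\le\frac14+\frac3q+O(\sigma),\qquad R^*\ge1-\frac7q-O(\sigma^2). \tag{3.1}$$
This gives Theorem 2.4.

***Biological interpretation:*** *Each commercial species threatens a protected one, so its mean abundance must stay below $1$. The commercial species form $q$ groups, and distinct members of a group do not compete. A manager who lets the groups flourish in turn avoids almost all losses to competition. Under constant thresholds all groups are present together.*

### 3.2. A food chain

**Example 3.3.** Let $N\ge1$, $s=1/(20N)$, $\theta>0$, $\sigma_i=\sigma$ and $f=(0,0,1)$. Take
$$F_1=\theta(1-x_1-Nx_2),\qquad F_2=-1+8x_1-x_2-x_3,\qquad F_3=-s+x_2-x_3.$$
We show in Appendix B that, for a suitable $\theta=\theta(N)$ and $\sigma\to0$,
$$R_0^{\rm th}\le\frac1{4N^2}+O(\sigma),\qquad R^*\ge\frac1{60N}-O(\sigma^2). \tag{3.2}$$
This gives Theorem 2.6.

***Biological interpretation:*** *The slow basal species limits only the average abundance of its consumer, while the attainable catch of the top predator is convex in that abundance. Short outbreaks of the consumer are therefore worth much more than a steady level.*

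## Appendix A. Sustainable catches and threshold strategies

We will use the following consequence of the Dambis–Dubins–Schwarz theorem. For a continuous local martingale $M$, almost surely,
$$\sup_t\big(|M(t)|-\varepsilon\langle M\rangle(t)\big)<\infty\quad\text{for every }\varepsilon>0. \tag{A.1}$$

### A.1. Arbitrary strategies

Let $S_I=\{x\in\overline S: x_i>0\iff i\in I\}$.

**Proposition A.1.** *Suppose Assumption 2.1 holds. For any strategy the following statements hold almost surely.*

*(a) As $t\to\infty$, both $\int|x|^2d\pi_t$ and $Y(t)/t$ stay bounded, and*
$$\frac{Y_i(t)}t\le\int x_iF_i(x)\,d\pi_t+o(1). \tag{A.2}$$

*(b) Let $\pi$ be a weak limit point of $(\pi_t)$ on $\overline S$. Suppose $\pi(S_I)>0$ and put $\pi_I=\pi(\cdot\mid S_I)$. Then*
$$\int c_i\,d\pi_I\le\rho_i\qquad\text{for }i\in I. \tag{A.3}$$

*(c) For $j\in I$, the $j$th marginal of $\pi_I$ is the law of $\Gamma_j\xi_j$, for some positive random variable $\Gamma_j$ independent of $\xi_j$.*

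*(d) The vector $y^I$ with coordinates $y_j^I=r_j\int x_j\,d\pi_I$ belongs to $K_I$.*

*Proof.* (a) With $M_i=\sigma_i\int X_i\,dw_i$ we have
$$X_i(t)+Y_i(t)=X_i(0-)+\int_0^tX_iF_i(X)\,ds+M_i(t). \tag{A.4}$$
Since $c_{ii}$ grows at least linearly, $x_iF_i(x)\le k_1-k_2x_i^2$ for some $k_1,k_2>0$. The left side of (A.4) is nonnegative, so (A.1) gives $\int_0^tX_i^2ds=O(t)$. A second use of (A.1) gives $M_i(t)=o(t)$, and (a) follows.

(b) We first prove that, for $i\in I$ and every nonnegative $\psi\in C_c^1(0,\infty)$,
$$\int_{S_I}\psi(x_i)c_i(x)\,d\pi\le\int_{S_I}\Big[\rho_i\psi(x_i)+\tfrac12\sigma_i^2x_i\psi'(x_i)\Big]d\pi. \tag{A.5}$$
It suffices to treat one $\psi$ at a time. Indeed, a countable family approximates all such $\psi$ in $C^1$, with locally common supports, and (A.5) passes to the limit by Fatou's lemma.

Let $\phi(x)=\int_0^{x_i}\psi(u)\,du/u$. This function is bounded, and
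$$\mathcal L\phi=\psi(x_i)\big(\rho_i-c_i(x)\big)+\tfrac12\sigma_i^2x_i\psi'(x_i).$$
Choose a smooth nondecreasing $\chi$ equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Put $\chi_n(u)=\chi(n^{-1}\log u)$ and $\chi_n(0)=0$. Both $u\chi_n'$ and $u^2\chi_n''$ are uniformly $O(1/n)$. Define
$$\Theta_n(x)=\prod_{k\in I}\chi_n(x_k)\prod_{k\notin I}\big(1-\chi_n(x_k)\big),\qquad \Phi_n=\phi\,\Theta_n+\|\phi\|_\infty\sum_k\chi_n(x_k).$$
Then $\Theta_n\to\mathbf 1_{S_I}$ pointwise. Since $|\partial_k\Theta_n|\le\chi_n'(x_k)$,
$$x_k\partial_k\Phi_n=\mathbf 1_{\{k=i\}}\psi(x_i)\Theta_n+e_k,\qquad 0\le e_k\le O(1/n).$$
In particular $\Phi_n$ is nondecreasing in every variable. We have $F_ke_k\le r_ke_k$, and every second-order term of $\mathcal L\Phi_n$ that contains a derivative of $\chi_n$ is $O(1/n)$. Hence, uniformly on $\overline S$,
$$\mathcal L\Phi_n\le\Theta_n\mathcal L\phi+O(1/n).$$

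Apply Itô's formula to the bounded function $\Phi_n$. Harvesting can only decrease it, and the martingale term has quadratic variation $O(t)$. Therefore $\liminf_t\int\mathcal L\Phi_n\,d\pi_t\ge0$ almost surely. The function $\Theta_n\mathcal L\phi$ is continuous and bounded above, so every limit point $\pi$ satisfies
$$\int\Theta_n\mathcal L\phi\,d\pi\ge-O(1/n).$$
Letting $n\to\infty$ and using Fatou's lemma proves (A.5).

Now take $\psi(u)=\psi_0(n^{-1}\log u)$, where $\psi_0\in C_c^1(\mathbb R)$ is nonnegative and $\psi_0(0)=1$. Letting $n\to\infty$ in (A.5) gives (A.3).

(c) Let $\nu$ be the marginal and $\alpha=\alpha_j$. The left side of (A.5) is nonnegative, so $\int(\alpha\psi+u\psi')\,d\nu\ge0$. With $\psi=u^{-\alpha}\varphi$ this reads
$$\int\varphi'(u)\,u^{1-\alpha}\,\nu(du)\ge0\qquad\text{for all }0\le\varphi\in C_c^1(0,\infty).$$
Thus $u^{1-\alpha}\nu$ has a nonpositive distributional derivative. Hence $\nu(du)=u^{\alpha-1}h(u)\,du$ with $h$ nonincreasing. As $\nu$ is finite, $h(\infty)=0$, so $h(u)=\int\mathbf 1_{\{u<l\}}\,m(dl)$ almost everywhere for a positive measure $m$. This represents $\nu$ as a mixture of the densities $\alpha l^{-\alpha}u^{\alpha-1}\mathbf 1_{\{u<l\}}$, which are those of $l\xi_j$.

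(d) Since $\mathbb E\xi_j=\rho_j/r_j$, we have $\mathbb E\Gamma_j=y_j^I/\rho_j$. By Jensen's inequality,
$$\int c_{ij}(x_j)\,d\pi_I=\mathbb E\,C_{ij}(\Gamma_j)\ge C_{ij}(y_j^I/\rho_j).$$
Sum over $j\in I$ and use (A.3). ∎

### A.2. Threshold strategies

Extend $w$ to a two-sided Brownian motion by an independent past. A *stationary functional* is a process obtained by applying a fixed measurable map to the shifted path $w(t+\cdot)-w(t)$. Such processes are jointly stationary and ergodic.

Let $G$ be a bounded stationary functional with $\mathbb EG<0$, and set
$$\zeta(t)=\int_0^tG\,ds-\sigma_iw_i(t),\qquad D_i^G(t)=\sup_{-\infty<s\le t}\big(\zeta(t)-\zeta(s)\big).$$
By the ergodic theorem, $\zeta(t)\to\mp\infty$ as $t\to\pm\infty$. So $D_i^G$ is a finite stationary functional.

**Lemma A.2** (after Loynes 1962). *Let $D\ge0$ be continuous and satisfy $dD=b\,dt-\sigma_i\,dw_i+dH$, where $H$ is nondecreasing and grows only when $D=0$. Almost surely:*

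*(a) if $b\le G$ for all large $t$, then $D\le D_i^G$ for all large $t$;*

*(b) if $b\ge G$ for all $t\ge0$, then $D\ge D_i^G$ for all large $t$.*

*Proof.* (a) Let $b\le G$ on $[t_0,\infty)$. If $D$ has no zero in $[t_0,t]$, then $D(t)\le D(t_0)+\zeta(t)-\zeta(t_0)$, which is impossible for large $t$. If $s$ is its last zero there, then $D(t)\le\zeta(t)-\zeta(s)$.

(b) We have $D(t)\ge\zeta(t)-\zeta(s)$ for $0\le s\le t$, and $\sup_{s<0}(\zeta(t)-\zeta(s))\to-\infty$. ∎

**Proposition A.3.** *Suppose Assumption 2.1 holds. For $L\in\overline S$ put $h_i=\rho_i-\sum_jC_{ij}(L_j)$. Then almost surely*
$$\liminf_{t\to\infty}Y_i^L(t)/t\ge L_ih_i.$$
*If all $L_i>0$ and all $h_i>0$, then $X$ eventually dominates an $S$-valued stationary functional, and $Y^L$ is persistent.*

*Proof.* Species with $L_i=0$ are absent and can be ignored. For the others, $D_i=\log(L_i/X_i)$ satisfies, for $t>0$,
$$dD_i=\big(c_i(X)-\rho_i\big)dt-\sigma_i\,dw_i+dH_i,\qquad dY_i^L=L_i\,dH_i. \tag{A.6}$$
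Apply Lemma A.2(b) with the constant $G=-\rho_j$. For all large $t$,
$$X_j(t)\le L_j\xi_j(t),\qquad \xi_j(t):=\exp\big(-D_j^{-\rho_j}(t)\big).$$
The variable $D_j^{-\rho_j}(0)$ is the maximum of a Brownian motion with drift $-\rho_j$ and variance $\sigma_j^2$. It is therefore exponential with parameter $\alpha_j$, and $\xi_j(t)$ has the law of $\xi_j$. Consequently, for all large $t$,
$$c_i(X(t))-\rho_i\le G_i(t):=\sum_jc_{ij}\big(L_j\xi_j(t)\big)-\rho_i,\qquad \mathbb EG_i=-h_i.$$
Integrate (A.6) and use $D_i\ge0$. The ergodic theorem gives $\liminf H_i(t)/t\ge h_i$, which is the first claim.

If all $L_i$ and $h_i$ are positive, Lemma A.2(a) gives $X_i\ge\underline X_i:=L_i\exp(-D_i^{G_i})$ for all large $t$. The ergodic theorem then yields
$$\limsup_t\pi_t\{\min_ix_i\le\varepsilon\}\le\mathbb P\big(\min_i\underline X_i(0)\le\varepsilon\big),$$
and the right side tends to $0$ with $\varepsilon$. ∎

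### A.3. Proof of Theorem 2.2

Let $y$ be a limit point of $Y(t)/t$. By Proposition A.1(a), along a further subsequence $\pi_t$ converges weakly to some $\pi$, together with its first moments. Since $F_i\le r_i$, inequality (A.2) gives
$$y\le\sum_I\pi(S_I)\,y^I,\qquad y^I\in K_I.$$
Hence $R_0^*\le\Lambda_0$. If $Y$ is persistent, then $\pi(S)=1$. Lowering coordinates preserves membership of $K$, so $y\in K$. This proves (a) and $R^*\le\Lambda$.

Next let $y\in K_I$ and $L_j=y_j/(2\rho_j)$. By convexity,
$$\sum_jC_{ij}(L_j)\le\frac12\sum_jC_{ij}(y_j/\rho_j)\le\frac{\rho_i}2\qquad\text{for }i\in I.$$
Thus $h_i\ge\rho_i/2$ and $L_ih_i\ge y_i/4$ for $i\in I$. Proposition A.3 gives (b) and $R_0^{\rm th}\ge\Lambda_0/4$.

Finally, $K$ is convex and contains all small positive vectors. So $K\cap S$ is dense in $K$, and (b) gives $R^{\rm th}\ge\Lambda/4$. ∎

## Appendix B. Analysis of the examples

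In this appendix $F(x)=r-Ax$, the entries of $r$ and $A$ may have either sign, and $\sigma_i=\sigma\le1$.

### B.1. Constant and moving thresholds under small noise

**Lemma B.1.** *Let $A$ be Volterra–Lyapunov stable. For each $L\in[0,\infty]^d$ there is $x^L\in\overline S$ with $x_i^LF_i(x^L)\ge0$ for all $i$ such that, under $Y^L$, almost surely*
$$\limsup_t\int|x-x^L|^2d\pi_t=O(\sigma^2),\qquad \limsup_t\frac{f\cdot Y^L(t)}t\le Q(x^L)+O(\sigma).$$
*The points $x^L$ and the implied constants are bounded uniformly in $L$.*

*Proof.* The map $-\Delta F$ is strongly monotone. Its variational inequality on the closed convex set $\{x\in\overline S:x\le L\}$ therefore has a solution $x^L$ (Kinderlehrer & Stampacchia 1980, Chapter I). Varying one coordinate at a time gives
$$(x_i-x_i^L)F_i(x^L)\le0\qquad\text{for all finite }x_i\in[0,L_i].$$
Taking $x_i=0$ gives $x_i^LF_i(x^L)\ge0$. Hence $|x^L|^2\le x^L\cdot\Delta Ax^L\le x^L\cdot\Delta r$, and $|x^L|\le|\Delta r|$.

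Let $U(x)=\sum_i\Delta_{ii}(x_i-x_i^L\log x_i)$, omitting the logarithm when $x_i^L=0$. This function is bounded below, and for $x\le L$
$$\mathcal LU=\sum_i\Delta_{ii}(x_i-x_i^L)F_i(x)+\frac{\sigma^2}2\sum_i\Delta_{ii}x_i^L\le-|x-x^L|^2+O(\sigma^2).$$
Reflection at $L_i\ge x_i^L$ does not increase $U$. In particular there is no explosion. The martingale part of $U(X)$ has quadratic variation at most a constant times $\int_0^t|X-x^L|^2ds$. Itô's formula and (A.1) now give the first estimate.

That estimate implies $M_i(t)=o(t)$ in (A.4), so (A.2) holds. The second estimate follows because $Q$ is a quadratic polynomial. ∎

**Lemma B.2.** *Suppose $a_{ij}\ge0$ whenever $j\ge i$. Let $L:\mathbb R\to S$ be $C^1$ and $\tau$-periodic, with*
$$(\log L_i)'(t)<F_i(L(t))\qquad\text{for all }i\text{ and }t. \tag{B.1}$$
*For small $\sigma$, reflection below the moving thresholds $L_i(t)$ is a persistent strategy, and almost surely*
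$$\liminf_t\frac{f\cdot Y(t)}t\ge\frac1\tau\int_0^\tau Q(L(t))\,dt-O(\sigma^2).$$

*Proof.* Let $2\kappa>0$ be the smallest gap in (B.1), and let $\sigma^2\le2\kappa$. The process $D_i=\log(L_i/X_i)$ has the form required in Lemma A.2. Its drift is
$$(\log L_i)'-F_i(X)+\frac{\sigma^2}2\le-\kappa-\sum_ja_{ij}(L_j-X_j)\le-\kappa+k\sum_{j<i}(1-e^{-D_j}),$$
where $k$ depends only on $A$ and $L$.

We construct, by induction on $i$, stationary functionals $u_i\in[0,1)$ that depend only on past increments of $w$. They will satisfy $\mathbb Eu_i=O(\sigma^2)$, and $1-e^{-D_i}\le u_i$ for all large $t$.

Put $G_i=-\kappa+k\sum_{j<i}u_j$. For small $\sigma$ its mean is negative, so we may set $u_i=1-\exp(-D_i^{G_i})$. Lemma A.2(a) gives the required domination. Apply Itô's formula to $z-1+e^{-z}$ at $z=D_i^{G_i}$. This function is nonnegative, its derivative vanishes at $0$, and its second derivative is at most $1$. The ergodic theorem gives $0\le\mathbb E[u_iG_i]+\sigma^2/2$, and hence
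$$\kappa\,\mathbb Eu_i\le k\sum_{j<i}\mathbb Eu_j+\frac{\sigma^2}2.$$
This completes the induction.

Thus $L_i(1-u_i)\le X_i\le L_i$ for all large $t$. The strategy is persistent, and the long-run average of $|X-L|$ is $O(\sigma^2)$. Since $X$ is bounded, the revenue bound follows from (A.4). ∎

### B.2. Proof of (3.1) and Theorem 2.4

Assumption 2.1 holds in Example 3.2. The matrix $A$ is lower triangular with positive diagonal. It is Volterra–Lyapunov stable, as one sees by taking $\Delta_{ii}$ proportional to $\eta^i$ with $\eta$ small.

The sequence $\beta_s$ is nonincreasing and has sum at most $1$. So its sum over any residue class modulo $q$ is at most
$$\beta_1+\frac1q\le\frac{q+2}{q^2}. \tag{B.2}$$

*Constant thresholds.* Let $Y^L$ be persistent, and let $\pi$ be a limit point of its occupation measures. Applying (A.3) to species $n+i$ gives $\int x_i\,d\pi\le1$. By Lemma B.1, $x_i^L\le1+O(\sigma)$ for $i\le n$. As $Q$ depends only on these coordinates, it remains to bound $Q$ on $[0,1]^n$.

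Let $x\in[0,1]^n$ have average $\bar x$, and extend $x$ by zero to all integer indices. By the Cauchy–Schwarz inequality,
$$\sum_{i,j}(N-|i-j|)^+x_ix_j=\sum_{k\in\mathbb Z}\Big(\sum_{i=k}^{k+N-1}x_i\Big)^2\ge\frac{(Nn\bar x)^2}{n+N}.$$
Remove the diagonal terms, and then remove the terms with $q\mid i-j$ using (B.2). This gives
$$\frac1n\sum_{j<i}b_{i-j}x_ix_j\ge\frac n{n+N}\bar x^2-\frac1N-\frac{q+2}{q^2}\ge\bar x^2-\frac3q.$$
Hence $Q(x)\le\bar x-\bar x^2+3/q\le1/4+3/q$. Lemma B.1 gives the first half of (3.1).

*Rotation.* Choose smooth positive $1$-periodic functions $\varphi_1,\dots,\varphi_q$ with
$$\sum_k\varphi_k=1,\qquad\int_0^1\varphi_k=\frac1q,\qquad\int_0^1\varphi_k^2\ge\frac1q\Big(1-\frac1q\Big).$$
For instance, convolve the indicators of $q$ consecutive intervals of length $1/q$ with a concentrated positive periodic kernel.

For $i\le n$ with $i\equiv k\pmod q$, put $L_i(t)=(q-4)\varphi_k(t/\tau)$. Distinct species in one residue class do not compete, so (B.2) gives
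$$F_i(L)\ge1-\frac1q-\Big(1-\frac2q\Big)(1-\varphi_k)=\frac1q+\Big(1-\frac2q\Big)\varphi_k.$$
Thus (B.1) holds for $i\le n$ when $\tau$ is large. Next put
$$L_{n+i}(t)=\eta\exp\int_0^t\Big(1-\frac4q-L_i(s)\Big)ds.$$
This function is periodic. Its gap in (B.1) is $4/q-L_{n+i}$, which is positive for small $\eta>0$.

The average of $Q(L)$ over a period is at least
$$\Big(1-\frac4q\Big)\Big(1-\frac2q\Big)\Big(1-\frac1q\Big)\ge1-\frac7q.$$
Lemma B.2 gives the second half of (3.1). Take $q$ large and then $\sigma$ small. Since $R^{\rm th}>0$ by Theorem 2.2, Theorem 2.4 follows. ∎

### B.3. Proof of (3.2) and Theorem 2.6

The weights $(8/(\theta N),1,1)$ make the off-diagonal part of $\Delta A$ antisymmetric. So $A$ is Volterra–Lyapunov stable.

Consider the point $x^L$ of Lemma B.1. If $x_3^L=0$, then $Q(x^L)=0$. Otherwise $F_3(x^L)\ge0$, so $x_2^L>0$. Then $F_2(x^L)\ge0$, so $x_1^L>0$. Then $F_1(x^L)\ge0$, so $x_2^L\le1/N$. Therefore
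$$Q(x^L)\le x_3^L(1/N-x_3^L)\le\frac1{4N^2},$$
which gives the first half of (3.2).

Choose a smooth $1$-periodic $\varphi$ with values in $[0,1]$ and mean at most $4s$, equal to $1$ on an interval of length $2s$. Put
$$(L_2,L_3)(t)=\big(1-\varphi(t/\tau)\big)(4s,s)+\varphi(t/\tau)\,(1,\tfrac12).$$
Then $F_3(L)\ge2s$, and the mean $\bar L_2$ of $L_2$ is at most $8s=2/(5N)$. Fix $\tau$ so large that $(\log L_2)'$ and $(\log L_3)'$ are less than $2s$.

Let $L_1$ be the periodic function with $(\log L_1)'=\theta N(\bar L_2-L_2)$ and maximum $1/2$. For small $\theta$ we have $L_1\ge3/8$. Then $F_2(L)\ge1/2>2s$, and
$$F_1(L)-(\log L_1)'=\theta(1-L_1-N\bar L_2)\ge\theta/10.$$
So Lemma B.2 applies. The average of $Q(L)=L_3F_3(L)$ is at least $2s\cdot\frac12(\frac12-s)\ge1/(60N)$. This proves (3.2). Taking $N$ large and then $\sigma$ small proves Theorem 2.6. ∎

## Appendix C. Hardness of approximation

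By (2.2), $\Lambda$ is the value of a linear program, and $\Lambda/4\in[R^*/4,R^*]$ by Theorem 2.2. This proves the first part of Theorem 2.5.

Write $[k]=\{1,\dots,k\}$. A *2-to-1 game* consists of a bipartite multigraph on $\mathcal U\cup\mathcal V$ without isolated vertices, a positive rational probability distribution on its edges, and an exactly two-to-one map $P_e:[2k]\to[k]$ for each edge $e$. A labelling $\ell$ assigns elements of $[2k]$ to $\mathcal U$ and elements of $[k]$ to $\mathcal V$. It satisfies $e=(u,v)$ if $P_e(\ell(u))=\ell(v)$. The *value* is the maximum, over labellings, of the probability that a random edge is satisfied.

**Theorem C.1** (Dinur et al. 2018, completed by Khot et al. 2023). *For every $\eta>0$ there is $k$ such that it is NP-hard to distinguish 2-to-1 games of value at least $1-\eta$ from those of value at most $\eta$.*

Fix a rational $\varepsilon\in(0,1/20)$. We will choose an integer $q$ large in terms of $\varepsilon$, and then $\eta$ small in terms of both. Put $M=q/\varepsilon$. We map games to communities so that the two cases of Theorem C.1 give, respectively,
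$$R^{\rm th}\ge1-7\varepsilon\qquad\text{and}\qquad R_0^*\le\tfrac14+2\varepsilon.$$
Since $R^{\rm th}\le R^*\le R_0^*$ and $\varepsilon$ is arbitrary, this will finish the proof.

### C.1. Construction of the community

Let $\Pi=[q]^2$, and call a pair *diagonal* if its entries agree. Define a symmetric matrix $T$ on $\Pi$ as follows. If $\omega$ and $\omega'$ share an entry, put $T(\omega,\omega')=0$. Otherwise put
$$T(\omega,\omega')=\begin{cases}(q-1)^{-2}&\text{if $\omega$ or $\omega'$ is diagonal},\\[4pt] \dfrac{1-(q-2)(q-1)^{-2}}{(q-2)(q-3)}&\text{if neither is}.\end{cases}$$
A diagonal pair is disjoint from $(q-1)^2$ pairs. Any other pair is disjoint from $q-2$ diagonal and $(q-2)(q-3)$ nondiagonal pairs. So $T$ is stochastic. Moreover,
$$T(\omega,\omega')\le\frac{1+\beta}{q^2},\qquad \beta:=\frac{q^2}{(q-2)(q-3)}-1=O(1/q).$$
The matrix with entries $(1+\beta)q^{-2}-T(\omega,\omega')$ is symmetric and nonnegative, with row sums $\beta$. On functions of mean zero it acts as $-T$. Hence $T$ has $L^2$ norm at most $\beta$ on these functions. We take $q$ so large that $\beta\le\varepsilon$.

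The species are the pairs $(u,z)$ with $u\in\mathcal U$ and $z\in[q]^{2k}$. For an edge $e$ and $\omega\in\Pi^k$, let $z(e,\omega)$ be the word that carries the entries of $\omega_a$, in order, at the two positions $P_e^{-1}(a)$, for each $a\in[k]$.

Draw two species $\mathbf i,\mathbf j$ as follows. Draw $v$ from the marginal of the edge distribution. Given $v$, draw independent edges $e=(u,v)$ and $e'=(u',v)$. Independently, draw $\omega$ uniformly from $\Pi^k$, and draw $\omega'$ from $T^{\otimes k}(\omega,\cdot)$. Set
$$\mathbf i=(u,z(e,\omega)),\qquad\mathbf j=(u',z(e',\omega')).$$
The community has
$$r_i=1,\qquad\sigma_i=\varepsilon,\qquad f_i=\mathbb P(\mathbf i=i),\qquad a_{ij}=\mathbb P(\mathbf j=j\mid\mathbf i=i)+M^{-1}\mathbf 1_{\{i=j\}}.$$
It satisfies Assumption 2.1. It can be computed in polynomial time because $q$ and $k$ are constants.

### C.2. Games of large value

Let $\ell$ satisfy a random edge with probability at least $1-\eta$, and put $\mathcal J=\{(u,z):z_{\ell(u)}=1\}$. Then
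$$\mathbb P(\mathbf i\in\mathcal J)=\frac1q,\qquad\mathbb P(\mathbf j\in\mathcal J\mid\mathbf i)\le\frac{1+\beta}q,\qquad\mathbb P(\mathbf i,\mathbf j\in\mathcal J)\le2\eta.$$
The second bound follows from the entrywise bound on $T$. For the third, suppose that $e$ and $e'$ are both satisfied. The two relevant letters are then entries of $\omega_{\ell(v)}$ and $\omega'_{\ell(v)}$, so they differ.

Put $L=(1-4\varepsilon)q\,\mathbf 1_{\mathcal J}$. For every species,
$$(AL)_i\le(1-4\varepsilon)(1+2\varepsilon)<\rho_i.$$
If $2\eta q^2\le\varepsilon$, then also
$$\sum_if_iL_i\big(\rho_i-(AL)_i\big)\ge(1-4\varepsilon)(1-2\varepsilon)-2\eta q^2>1-7\varepsilon.$$
Both strict inequalities survive when the zero thresholds are replaced by small positive ones. Since $C_{ij}(l)\le a_{ij}l$, Proposition A.3 gives $R^{\rm th}\ge1-7\varepsilon$.

### C.3. Games of small value

By (A.2), $R_0^*\le\sup_{\overline S}Q$. Replacing a coordinate $x_i>M$ by $0$ does not decrease $Q$. So it suffices to bound $Q(x)$ when all coordinates lie in $[0,M]$.

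For $e=(u,v)$ define functions on $\Pi^k$ by
$$x_e(\omega)=x_{(u,z(e,\omega))},\qquad h_v=\mathbb E[x_e\mid v].$$
Norms and inner products refer to uniform probability measures. Let $m_v$ be the mean of $h_v$. Then
$$Q(x)\le\mathbb E\,x_{\mathbf i}-\mathbb E\,x_{\mathbf i}x_{\mathbf j}=\mathbb E_v\big[m_v-\langle h_v,T^{\otimes k}h_v\rangle\big]. \tag{C.1}$$

For a function $h$ on $\Pi^k$, let $h^a=\mathbb E[h\mid\omega_a]-\mathbb Eh$. These are the first-order terms of its orthogonal (Hoeffding) decomposition. The operator $T^{\otimes k}$ preserves this decomposition and has norm at most $\beta^j$ on terms of order $j$. Put $W_v=\sum_a\|h_v^a\|_2^2$. Since $\|h_v\|_2^2\le Mm_v$,
$$\langle h_v,T^{\otimes k}h_v\rangle\ge m_v^2-\beta W_v-\beta^2Mm_v. \tag{C.2}$$
Call $v$ *marked* if $\|h_v^a\|_\infty>1$ for some $a$.

*Unmarked vertices.* Here $\sum_ah_v^a$ is a sum of independent centred variables bounded by $1$. Its fourth moment is at most $3W_v^2+W_v$. If $W_v\ge1$, Hölder's inequality gives
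$$W_v=\Big\langle h_v,\sum_ah_v^a\Big\rangle\le\|h_v\|_{4/3}\,(4W_v^2)^{1/4}\le M^{1/4}m_v^{3/4}\sqrt{2W_v}.$$
In all cases, therefore,
$$W_v\le1+2\sqrt M\,m_v^{3/2}\le1+\sqrt M\,(m_v+m_v^2).$$
By (C.2), the bracket in (C.1) is at most
$$\beta+\big(1+\beta\sqrt M+\beta^2M\big)m_v-\big(1-\beta\sqrt M\big)m_v^2.$$
Since $\beta\sqrt M\to0$ as $q\to\infty$, we can fix $q$ so that this is at most $1/4+\varepsilon$ for all $m_v\ge0$.

*Marked vertices.* Here the bracket is at most $M$. We bound the probability of being marked by constructing a labelling.

Label each marked $v$ by an $a$ with $\|h_v^a\|_\infty>1$. We have $h_v^a=\mathbb E[x_e^a\mid v]$ and $\|x_e^a\|_\infty\le M$. So, given $v$, with probability at least $1/(2M)$ the edge $e=(u,v)$ satisfies $\|x_e^a\|_\infty\ge1/2$. For such an edge, $\|x_e^a\|_2^2\ge1/(4q^2)$.

Write $P_e^{-1}(a)=\{b,b'\}$. Consider the Hoeffding decomposition of $z\mapsto x_{(u,z)}$ on $[q]^{2k}$. The function $x_e^a$ is the sum of its components indexed by $\{b\}$, $\{b'\}$ and $\{b,b'\}$. One of these has squared norm at least $1/(12q^2)$.

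Let $\mathcal B_u$ be the union of all index sets of size one or two whose components have squared norm at least $1/(12q^2)$. It depends only on $u$, and by orthogonality $|\mathcal B_u|\le24q^2M^2$. Label $u$ by a uniformly random element of $\mathcal B_u$ when this set is nonempty, and label all remaining vertices arbitrarily. Each edge considered above is satisfied with probability at least $1/(24q^2M^2)$.

The game has value at most $\eta$, so
$$\mathbb P(v\text{ is marked})\le48q^2M^3\eta.$$
Thus $Q(x)\le\frac14+\varepsilon+48q^2M^4\eta\le\frac14+2\varepsilon$ for small $\eta$. This proves Theorem 2.5. ∎

## Appendix D. The discounted problem

*Proof of Theorem 2.7.* Put $Q^*=Q(x^*)-\delta f\cdot x^*\ge0$. Apply Itô's formula to $e^{-\delta t}f\cdot X(t)$ and localize. Since $X\ge0$ and $g\ge f$,
$$V(x)\le f\cdot x+Q^*/\delta. \tag{D.1}$$

Now use $Y^L$ from $x\ge L$. The initial harvest earns $f\cdot(x-L)$, and $X(0)=L\le x^*$. Species with $x_j^*=0$ are absent from then on. For the others, (A.6) gives
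$$\log\frac{L_j}{X_j(t)}\ge\sup_{0\le s\le t}\Big(-\rho_j(t-s)-\sigma_j\big(w_j(t)-w_j(s)\big)\Big).$$
At an independent exponential time of rate $\delta$, the right side is exponential with parameter $\gamma_j$. Hence
$$\delta\,\mathbb E\int_0^\infty e^{-\delta t}X_j\,dt\le p_jL_j=p\,x_j^*.$$
By convexity, $c_{ij}(X_j)\le(X_j/x_j^*)\,c_{ij}(x_j^*)$. Therefore
$$\delta\,\mathbb E\int_0^\infty e^{-\delta t}c_i(X)\,dt\le p\,c_i(x^*)\le p_i\,c_i(x^*). \tag{D.2}$$

Factor $\frac12\sigma_i^2z^2-\rho_iz-\delta=\frac12\sigma_i^2(z-\gamma_i)(z+\theta_i)$, where $\theta_i>0$. Evaluating at $z=0$ and $z=-1$ gives
$$\frac1{\theta_i}=1+\frac{p_i(r_i-\delta)}\delta.$$
For $L_i>0$ let $v(x)=L_i\theta_i^{-1}(x_i/L_i)^{\theta_i}$. Then $\partial_iv=1$ at $x_i=L_i$, and for $0<x_i\le L_i$
$$(\mathcal L-\delta)v=-L_i(x_i/L_i)^{\theta_i}c_i(x)\ge-L_ic_i(x).$$
Itô's formula and (D.2) yield
$$\mathbb E\int_{(0,\infty)}e^{-\delta t}\,dY_i^L\ge\frac{L_i}{\theta_i}-\frac{L_ip_i\,c_i(x^*)}\delta=L_i+\frac p\delta\,x_i^*\big(F_i(x^*)-\delta\big).$$
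Multiply by $f_i$, sum over $i$, and add the initial harvest. This gives $J(x,Y^L,0)\ge f\cdot x+pQ^*/\delta$. Together with (D.1), it proves the first claim.

Finally, $\frac12\sigma_i^2\gamma_i-\rho_i=\delta/\gamma_i>0$, so $1+\gamma_i>2r_i/\sigma_i^2$. When $r_i>0$ this means $1-p_i<\sigma_i^2/(2r_i)$. ∎
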